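# A Short Proof That Adjoint-Graph Partitioning Preserves d-Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The causal partitioning algorithm CPA of Zhang et al. divides a variable set into two overlapping subsets by cutting the adjoint graph of a superstructure. Its correctness theorem says that two variables are d-separable if and only if they share no subset or are d-separable within one subset. We give a short, self-contained proof for every DAG without latent variables, every superstructure containing its skeleton, and every cut. Besides the classical fact that parents separate a vertex from its other non-descendants, the proof uses one observation about d-separation: two consecutive vertices of a path cannot both be colliders. It needs no ancestral sets, moral graphs or decomposition theorems.

**Index Terms.** Causal partitioning, d-separation, superstructure, adjoint graph.

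## I. Introduction

Divide-and-conquer methods for causal discovery learn a graph on several subsets of the variables and merge the results [2]–[4]. A careless division creates false edges, because every d-separator of a non-adjacent pair may use variables outside the subset at hand.

CPA [1] avoids this. It builds a superstructure, obtains a vertex separator from an edge-cut of the adjoint graph, and places the separator and its neighbors in both subsets. The main theoretical result of [1] is that this division preserves d-separation (Lemma 6 there, which rests on Lemmas 1 and 2). We reprove that result under the same assumptions. Only the proof is new. It has two steps:

- The construction puts the two ends of each edge, together with all their neighbors, in a common subset.
- For any two subsets with this property, a non-adjacent pair is separated either by the parents of one member or by all the other variables of one subset.

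We do not treat the cut-ratio and running-time statements of [1] (Lemmas 3–5), which play no part in correctness.

Paper organization:

- Section II: Related Work
- Section III: Preliminaries and Main Result
- Section IV: Proofs
- Section V: Discussion

## II. Related Work

**The original proof.** The argument in [1] distinguishes three kinds of pairs by their position relative to the separator, and divides one kind into three subcases. A further two-case argument handles the adjoint graph. One class of pairs is set aside although it needs a d-separator (see Section V-A).

**Decomposition theorems.** Xie, Geng and Zhao [5] and Xie and Geng [7] showed that d-separators can be found locally when the overlap of the subsets d-separates the remaining parts. Li et al. [8] extended this to latent variables. These theorems are more general than the one considered here, and imply it once their hypothesis is checked.

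The simplest proof of this kind that we know, and the closest earlier work, is by Javidian and Valtorta [6]. They first try the parents of one vertex, and our first case is the same as theirs. When the parents are unavailable, they condition on the ancestors of the pair that lie in a subset. They then analyze paths inside and outside the ancestral set, using auxiliary lemmas from [5]. We replace this second step by a look at the first two edges of a path. We also have no d-separation hypothesis on the overlap to verify.

**Neighborhood expansion.** Shah et al. [9] enlarge any number of subsets by their boundaries. Their separation guarantee concerns pairs that are adjacent in the superstructure, whereas the theorem below concerns all pairs.

The idea that the vertices within two steps of a variable shield it from the rest is the one behind Pearl's Markov blanket [10]. The observation about consecutive colliders is folklore.

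## III. Preliminaries and Main Result

### A. Notation

Let $G_{\mathcal T}$ be a DAG on a finite variable set $V$. Write $Pa(x)$ for the parents of $x$, and $N[x]$ for $x$ together with its neighbors in $G_{\mathcal T}$. A *superstructure* is an undirected graph $G$ on $V$ that contains the skeleton of $G_{\mathcal T}$. Closed neighborhoods in $G$ are written $N_G[\cdot]$.

An interior vertex of a path is a *collider* if both of its path edges point into it. A set $Z$ *blocks* the path if some interior non-collider is in $Z$, or if some collider is outside $Z$ and has no descendant in $Z$. A set $Z\subseteq V\setminus\{u,v\}$ *d-separates* $u$ and $v$ if it blocks every path between them in $G_{\mathcal T}$. The pair is *d-separable in* $W$ if $u,v\in W$ and some subset of $W$ d-separates them.

Given $V_1\cup V_2=V$, a pair is *split* if neither subset contains both of its members. This is the meaning of "in different subsets" in [1, Lemma 6].

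### B. The Partitions

The following definitions are taken from [1] in the form given in its appendices, the part of that paper on which this note is based.

**Definition 1 (Causal partitioning).** Subsets $V_1,V_2$ with union $V$ form a *causal partitioning* if no adjacent pair is split, and every non-adjacent pair is split or is d-separable in $V_1$ or in $V_2$.

Both constructions below produce sets $A,M,B$ and then put

$$C=N_G[M],\qquad V_1=A\cup C,\qquad V_2=B\cup C. \tag{1}$$

**Definition 2 (PARS).** If $V$ is the disjoint union of $A,M,B$ and no edge of $G$ joins $A$ to $B$, then (1) is a *partitioning of the superstructure* (PARS).

**Definition 3 (Adjoint partition).** The vertices of the adjoint graph $G_{\mathcal A}$ are the edges of $G$, and two are adjacent when they share an end. Divide them into classes $A_{\mathcal A}$ and $B_{\mathcal A}$. Let $C_{\mathcal A}$ be a set of edges of $G_{\mathcal A}$ that includes all those joining the two classes. Thus each member of $C_{\mathcal A}$ is a pair of edges of $G$ with a common end.

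- $M$ is the set of these common ends.
- $A$ consists of the vertices outside $M$ that are ends of an edge in $A_{\mathcal A}$ occurring in no member of $C_{\mathcal A}$.
- $B$ is defined in the same way from $B_{\mathcal A}$.

Then (1) is an *adjoint partition*. Isolated vertices of $G$, if there are any, may be added to either subset.

CPA returns an adjoint partition, with the cut chosen by a spectral method.

### C. Main Result

**Theorem 1.** *Let $G$ be a superstructure of a DAG $G_{\mathcal T}$, and let $V_1,V_2$ be a PARS or an adjoint partition of $G$. Then $V_1,V_2$ is a causal partitioning, and for distinct $u,v\in V$ the following are equivalent:*

1. *$u$ and $v$ are non-adjacent in $G_{\mathcal T}$;*
2. *$u$ and $v$ are d-separable in $V$;*
3. *$u$ and $v$ are split, or are d-separable in $V_1$ or in $V_2$.*

The statement for a PARS contains [1, Lemma 1]. For [1, Lemma 6], assume the Markov and faithfulness conditions and, as that lemma implicitly does, correct conditional independence tests. No test then removes a true edge, so the graph built by CPA is a superstructure. Lemma 6 is now the equivalence of 2) and 3) for the adjoint partition that CPA returns.

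## IV. Proofs

We use only one property of the partitions. Call $V_1,V_2$ *edge-closed* if $V_1\cup V_2=V$ and

$$\text{for every edge } xy \text{ of } G_{\mathcal T},\text{ one of } V_1,V_2 \text{ contains } N[x]\cup N[y]. \tag{2}$$

In that case every $N[v]$ lies in one of the subsets. This follows from (2) if $v$ has a neighbor, and from $V_1\cup V_2=V$ otherwise.

### A. Proof of Lemma 1

The first lemma is classical [10]. We include its proof for completeness.

**Lemma 1.** *If $u,v$ are distinct and non-adjacent, and $u$ is not a descendant of $v$, then $Pa(v)$ d-separates them.*

*Proof.* Follow a path from $v$ to $u$. If its first edge points into $v$, the next vertex is an interior non-collider in $Pa(v)$. Otherwise, since $u$ is not a descendant of $v$, following the arrows along the path leads to a collider that is a descendant of $v$. By acyclicity, neither this collider nor any of its descendants is in $Pa(v)$. In both cases the path is blocked. □

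### B. Proof of Lemma 2

**Lemma 2.** *If $V_1,V_2$ is edge-closed, then every non-adjacent pair is split or is d-separable in $V_1$ or in $V_2$.*

*Proof.* By acyclicity we may name the pair $u,v$ so that $u$ is not a descendant of $v$. If one subset contains both $u$ and $N[v]$, Lemma 1 finishes the proof. Suppose neither does. Since one subset contains $N[v]$, the vertex $u$ lies only in the other, which we call $W$.

Take any path from $u$ to $v$, and let $u,x,y$ be its first three vertices. The subset containing $N[x]\cup N[y]$ contains $u$, so it is $W$. Hence $y\ne v$, since otherwise $W$ would contain both $u$ and $N[v]$. So $x$ and $y$ are consecutive interior vertices lying in $W\setminus\{u,v\}$. The tail of the edge between them is a non-collider, and it blocks the path.

Therefore $W\setminus\{u,v\}$ d-separates $u$ and $v$. The pair is d-separable in $W$ if $v\in W$, and is split otherwise. □

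### C. Proof of Lemma 3

**Lemma 3.** *Every PARS and every adjoint partition of a superstructure $G$ is edge-closed.*

*Proof.* It suffices to check the property in $G$, which contains the skeleton of $G_{\mathcal T}$.

1) *PARS.* We have $N_G[x]\subseteq C$ for $x\in M$, and $N_G[x]\subseteq A\cup M$ for $x\in A$. So $N_G[x]\subseteq V_1$ for all $x\in A\cup M$, and likewise $N_G[x]\subseteq V_2$ for all $x\in B\cup M$. Every vertex and every edge of $G$ lies within $A\cup M$ or within $B\cup M$.

2) *Adjoint partition.* Every edge belongs to one of the two classes, and isolated vertices are covered by definition. By symmetry it is enough to show that $N_G[x]\subseteq V_1$ whenever $x$ is an end of an edge in $A_{\mathcal A}$.

This is clear if $x\in M$. If $x\notin M$, the two classes do not meet at $x$, so every edge $xz$ is in $A_{\mathcal A}$. If $z\in M$, then $x,z\in C$. If $z\notin M$, then $xz$ has no end in $M$, so it occurs in no member of $C_{\mathcal A}$, and $x,z\in A$. □

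### D. Proof of Theorem 1

*Proof.* By Lemma 3, the partition is edge-closed. A non-adjacent pair satisfies 2) by Lemma 1, applied in a suitable order, and satisfies 3) by Lemma 2. An adjacent pair is not split, by (2). It is not d-separable either, because a single edge cannot be blocked. So it satisfies neither 2) nor 3). This proves the equivalence and the conditions of Definition 1. □

## V. Discussion

### A. The Second Case of Lemma 2 Is Needed

Let $G_{\mathcal T}$ have the edges

$$u\to x\to m\to v,\qquad m\leftarrow c\to b\to v.$$

Take $G$ to be its skeleton, with $A=\{u,x\}$, $M=\{m\}$ and $B=\{c,b,v\}$. Then $V_1=V\setminus\{b\}$ and $V_2=V\setminus\{u\}$. The pair $u,v$ is not split, so it needs a d-separator inside $V_1$.

The set $Pa(v)=\{m,b\}$ is not contained in $V_1$, and $Pa(u)=\emptyset$ does not d-separate the pair. Neither does $M$, which opens the path $u\to x\to m\leftarrow c\to b\to v$. Lemma 2 supplies the d-separator $\{x,m,c\}$.

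Case 3) in the proof of [1, Lemma 1] sets such pairs aside because $M$ separates them. The example shows that this separation in $G$ need not be a d-separation. The proof above covers these pairs as well.

### B. Scope of the Argument

Enlarging either subset preserves (2). The conclusion therefore also holds if $M$ in Definition 3 is replaced by the possibly larger set $V\setminus(A\cup B)$ before forming (1), as in the proof of [1, Lemma 6].

The restriction to two subsets is used in Lemma 2, where $u$ is confined to a single subset, and it cannot simply be dropped. For the chain $u\to p\to q\to r\to v$, the three subsets $\{u,p,q,r\}$, $\{p,q,r,v\}$ and $\{u,v\}$ satisfy the analogue of (2). Yet $u$ and $v$ share only the last subset and are not d-separable in it.

## References

[1] H. Zhang, Y. Ren, Y. Xia, S. Zhou, and J. Guan, "Towards effective causal partitioning by edge cutting of adjoint graph," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2024.

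[2] R. Cai, Z. Zhang, and Z. Hao, "SADA: A general framework to support robust causation discovery with theoretical guarantee," arXiv:1707.01283, 2017.

[3] H. Zhang, S. Zhou, C. Yan, J. Guan, and X. Wang, "Recursively learning causal structures using regression-based conditional independence test," in *Proc. AAAI*, 2019.

[4] M. M. Rahman, A. Rasheed, M. M. Khan, M. A. Javidian, P. Jamshidi, and M. Mamun-Or-Rashid, "Accelerating recursive partition-based causal structure learning," in *Proc. AAMAS*, 2021.

[5] X. Xie, Z. Geng, and Q. Zhao, "Decomposition of structural learning about directed acyclic graphs," *Artif. Intell.*, vol. 170, pp. 422–439, 2006.

[6] M. A. Javidian and M. Valtorta, "Comment on: Decomposition of structural learning about directed acyclic graphs," arXiv:1806.11103, 2018.

[7] X. Xie and Z. Geng, "A recursive method for structural learning of directed acyclic graphs," *J. Mach. Learn. Res.*, vol. 9, pp. 459–483, 2008.

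[8] Z. Li, F. Xie, S. Nie, X. Guo, R. Wang, and H. Zhang, "A recursive decomposition framework for causal structure learning in the presence of latent variables," arXiv:2605.10651, 2026.

[9] A. Shah, A. DePavia, N. Hudson, I. Foster, and R. Stevens, "Causal discovery over high-dimensional structured hypothesis spaces with causal graph partitioning," *Trans. Mach. Learn. Res.*, 2025.

[10] J. Pearl, *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.
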